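# Complete Tensor Shape Inference for Linear Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heuristic shape inference for deep learning programs needs annotations at branches, recursive functions and shape-polymorphic function arguments. We show that such annotations can be inferred when sizes are linear. We work in a simply typed language where each tensor has a fixed number of axes, sizes are affine expressions compared for equality, and conditionals add no assumptions about sizes. Types may quantify over sizes universally and existentially, at any depth and with any number of variables. Recursion is size-polymorphic, and the types of primitives are part of the input.

For integer coefficients, we give an algorithm that finds a typing of a whole program whenever one exists, and otherwise reports that none does. The algorithm also solves semi-unification in Abelian groups for any number of inequations. To our knowledge, this problem has been open since Rittri's work on dimension types in 1994–95. For rational coefficients, typability is polynomial-time Turing equivalent to arithmetic circuit identity testing. For natural-number coefficients, it is undecidable.

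## 1 Introduction

**Shape Inference and Its Difficulties.** A shape mismatch can stop a deep learning program after hours of training. Types can exclude such errors in advance, but someone has to find the types.

Hattori, Kobayashi and Sato [8] designed the checker GraTen, which infers what it can and inserts run-time assertions for the rest. Their experiments identify three places where the inference needs the programmer's help: branches, recursive functions, and higher-order shape-polymorphic arguments. They also observe that guessing the wrong instance of a shape-polymorphic type can make a safe program fail a cast. The later system of Suwa and Igarashi [19] likewise reconstructs shape arguments incompletely.

We ask whether these language features force inference to be incomplete. Consider the following program, in which `deeper` and `stop` are tests whose outcomes are unknown statically.

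```ocaml
let rec pyramid (block, x) =
  if deeper () then add (down (pyramid (block, up x)), block x)
  else block x
let rec grow (k, v) =
  if stop () then (k, v)
  else grow (cat (k, token ()), cat (v, token ()))
let triple x = cat (x, cat (x, x))
let main x =
  let (k, v) = grow (x, x) in add (pyramid (triple, k), triple v)
```

Write $\mathsf T[e]$ for the type of vectors of length $e$. The primitive `token` returns a $\mathsf T[1]$, and the other tensor primitives have these types:

$$\begin{aligned}
\mathtt{up}&:\forall a.\ \mathsf T[a]\to\mathsf T[2a] & \mathtt{add}&:\forall a.\ \mathsf T[a]\times\mathsf T[a]\to\mathsf T[a]\\
\mathtt{down}&:\forall a.\ \mathsf T[2a]\to\mathsf T[a] & \mathtt{cat}&:\forall a,b.\ \mathsf T[a]\times\mathsf T[b]\to\mathsf T[a+b]
\end{aligned}$$

The program is verified by the following types.

$$\begin{aligned}
\mathtt{pyramid}&:\forall n.\ (\forall a.\ \mathsf T[a]\to\mathsf T[3a])\times\mathsf T[n]\to\mathsf T[3n]\\
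\mathtt{grow}&:\forall n.\ \mathsf T[n]\times\mathsf T[n]\to\exists m.\ \mathsf T[m]\times\mathsf T[m]
\end{aligned}$$

All three difficulties occur here. The branches of `grow` are joined by an existential type. The function `pyramid` calls itself at a different size. Its argument `block` is used at unboundedly many sizes.

An inference algorithm must find the number of variables in each quantifier, their coefficients, and every instantiation. Substitution multiplies unknown coefficients, so even a fixed template leads to nonlinear Diophantine equations. For quantification over types, polymorphic recursion [9, 13] and unrestricted first-class polymorphism [21] each make inference undecidable.

**Overview of Our Approach.** We prove that inference over linear sizes is nevertheless decidable, with all these features together. The proof has three ingredients.

*Quantifiers as Lattices.* We describe a quantifier by the subgroup of $\mathbb Z^n$ generated by the coefficient vectors of its variables. For $\forall a.\,\mathsf T[a]\to\mathsf T[3a]$ this is $\mathbb Z\cdot(1,3)$. Subtyping can be expressed in terms of these subgroups, with no mention of instantiations.

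*A Greatest Solution.* Each resulting inclusion has a single unknown subgroup on its left side and a sum of subgroups on its right side. The sum of two solutions is therefore a solution, and there is a greatest one. If the program has any typing, it has one whose quantifiers are given by the greatest solution. What remains is a system of linear equations.

*Passing to the Limit.* The obvious iteration towards the greatest solution need not terminate. A function that keeps halving its argument produces the chain $\mathbb Z\supset2\mathbb Z\supset4\mathbb Z\supset\cdots$. We use the first-order theory of the $p$-adic numbers to compute the directions that survive, and we prove that the iteration terminates on those.

The type system checks equalities and divisibility between affine sizes. It leaves sign conditions to run time and does not learn from branch conditions. Each tensor has a fixed number of axes. Thus it does not subsume GraTen's refinement logic. Our result shows that, within linear sizes, the three features above are no obstacle to complete inference.

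Our contributions are (i) a reduction from inference with arbitrary-rank size polymorphism to inclusions between subgroups (Section 3); (ii) an algorithm for the greatest solution of such inclusions (Section 4); (iii) complete inference over the integers, with applications to run-time checks and semi-unification (Section 5.1); and (iv) the complexity of the rational case and the undecidability of the natural-number case (Section 5.2). Proofs of the lemmas are in the appendix.

## 2 A Size-Polymorphic Language with Linear Shapes

### 2.1 Language

Let $R$ be the set of coefficients: $\mathbb Z$, a field such as $\mathbb Q$, or $\mathbb N$. Fix a finite set $C$ of *size constants*. For tensor shapes $C=\{\mathbf 1\}$, and we write $k$ for $k\mathbf 1$. A *symbol* is a size constant or a size variable. A *size* $e$ is a finite $R$-linear combination of symbols. Two sizes are equal when their coefficients are.

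$$\begin{aligned}
\tau\ \text{(value type)}&::=B[e_1;\dots;e_r]\mid\tau_1\times\tau_2\mid\forall\tilde a.\,\tau\to\sigma\\
\sigma\ \text{(result type)}&::=\exists\tilde b.\,\tau\\
v,w\ \text{(value)}&::=x\mid c\mid(v,w)\mid\mathsf{fix}(f,x,M)\\
M,N\ \text{(term)}&::=\mathsf{ret}\ v\mid v\,w\mid\mathsf{let}\ x=M\ \mathsf{in}\ N\\
&\quad\mid\ \mathsf{let}\ (x,y)=v\ \mathsf{in}\ M\mid\mathsf{if}\ v\ \mathsf{then}\ M\ \mathsf{else}\ N
\end{aligned}$$

Each base type $B$ has a fixed arity $r$. Examples are $\mathsf{unit}$, $\mathsf{bool}$, the singleton type $\mathsf{int}[e]$, and the tensor types $\mathsf T[e_1;\dots;e_r]$. We let $\rho$ range over value and result types, up to renaming of bound variables. The blocks $\tilde a$ and $\tilde b$ may be empty, in which case we usually omit them. We write $\lambda x.M$ for a $\mathsf{fix}$ that does not use $f$.

The *skeleton* of a type is the simple type obtained by erasing sizes and quantified variables. Programs are simply typed, and every program variable carries its skeleton. As in the first phase of GraTen, skeletons can come from ordinary type inference. Definitions used at several skeletons are copied beforehand. Programs contain no size annotations.

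The reduction rules are as follows.

$$\begin{aligned}
\mathsf{fix}(f,x,M)\,w&\longrightarrow[\mathsf{fix}(f,x,M)/f,\ w/x]M\\
\mathsf{let}\ x=\mathsf{ret}\ v\ \mathsf{in}\ N&\longrightarrow[v/x]N\\
\mathsf{let}\ (x,y)=(v,w)\ \mathsf{in}\ M&\longrightarrow[v/x,\ w/y]M
\end{aligned}$$

In addition, a conditional selects a branch, and a primitive application $c\,v$ reduces to any of its specified *outcomes*. Reduction may take place in the first term of a $\mathsf{let}$. The trapped failure $\mathsf{error}$ aborts the program. A primitive application with no outcome is an untrapped shape error.

### 2.2 Typing Rules

Subtyping is instantiation of quantifiers at any depth, in the style of [6, 15].

$$\frac{}{B[\tilde e]<:B[\tilde e]}\ \text{(S-Base)}\qquad
\frac{\tau_1<:\tau_1'\quad\tau_2<:\tau_2'}{\tau_1\times\tau_2<:\tau_1'\times\tau_2'}\ \text{(S-Prod)}$$

$$\frac{\tau'<:[\tilde e/\tilde a]\tau\quad[\tilde e/\tilde a]\sigma<:\sigma'\quad\tilde a'\text{ fresh}}{\forall\tilde a.\,\tau\to\sigma\ <:\ \forall\tilde a'.\,\tau'\to\sigma'}\ \text{(S-Fun)}\qquad
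\frac{\tau<:[\tilde e/\tilde b']\tau'\quad\tilde b\text{ fresh}}{\exists\tilde b.\,\tau<:\exists\tilde b'.\,\tau'}\ \text{(S-Ex)}$$

Here "fresh" means not free in the conclusion. The sizes $\tilde e$ are arbitrary and may mention the fresh variables.

**Lemma 1.** *Subtyping is reflexive, transitive, and preserved by substitution of sizes for variables.*

Each constant $c$ has a closed type $\mathit{ty}(c)$, which is a base type or a function type. In the judgments $\Delta;\Gamma\vdash v:\tau$ and $\Delta;\Gamma\vdash M:\sigma$, all free size variables belong to $\Delta$. Each program variable has a type with its declared skeleton. We omit $\Delta;\Gamma$ from rules that do not change them.

$$\frac{}{x:\Gamma(x)}\qquad\frac{}{c:\mathit{ty}(c)}\qquad\frac{v:\tau_1\quad w:\tau_2}{(v,w):\tau_1\times\tau_2}\qquad\frac{v:\tau}{\mathsf{ret}\ v:\exists\varnothing.\,\tau}$$

$$\frac{v:\forall\varnothing.\,\tau\to\sigma\quad w:\tau}{v\,w:\sigma}\qquad
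\frac{v:\mathsf{bool}\quad M:\sigma\quad N:\sigma}{\mathsf{if}\ v\ \mathsf{then}\ M\ \mathsf{else}\ N:\sigma}\qquad
\frac{t:\rho\quad\rho<:\rho'}{t:\rho'}\ \text{(T-Sub)}$$

$$\frac{\rho=\forall\tilde a.\,\tau\to\sigma\qquad\Delta,\tilde a;\ \Gamma,f:\rho,x:\tau\vdash M:\sigma}{\Delta;\Gamma\vdash\mathsf{fix}(f,x,M):\rho}\ \text{(T-Fix)}$$

$$\frac{\Delta;\Gamma\vdash M:\exists\tilde b.\,\tau\qquad\Delta,\tilde b;\ \Gamma,x:\tau\vdash N:\sigma}{\Delta;\Gamma\vdash\mathsf{let}\ x=M\ \mathsf{in}\ N:\sigma}\ \text{(T-Let)}$$

$$\frac{\Delta;\Gamma\vdash v:\tau_1\times\tau_2\qquad\Delta;\ \Gamma,x:\tau_1,y:\tau_2\vdash M:\sigma}{\Delta;\Gamma\vdash\mathsf{let}\ (x,y)=v\ \mathsf{in}\ M:\sigma}$$

In (T-Sub), $t$ is a value or a term. Variables added to $\Delta$ are new, so $\tilde b$ cannot occur in $\sigma$ in (T-Let). Rule (T-Fix) gives $f$ its polymorphic type inside its own body. We write $\vdash M:\sigma$ when both environments are empty.

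**Type Safety.** As in [8], safety depends on the primitives respecting their types.

**Assumption 1.** The constants of type $\mathsf{bool}$ are $\mathsf{true}$ and $\mathsf{false}$. If $\vdash c\,v:\sigma$, then $c\,v$ has an outcome. Each outcome is $\mathsf{error}$ or a term $\mathsf{ret}\ w$ with $\vdash\mathsf{ret}\ w:\sigma$.

For $R=\mathbb Z$, the primitives of Section 1 need no run-time checks. A convolution of type $\forall a.\,\mathsf T[a+2]\to\mathsf T[a]$ must still check that its input is long enough. For $R=\mathbb Q$, `down` must also check that its input has even length.

**Theorem 1 (Type Safety).** *Under Assumption 1, if $\vdash M:\sigma$, then every maximal reduction sequence from $M$ is infinite, ends in some $\mathsf{ret}\ v$, or ends in $\mathsf{error}$.*

The proof is in Appendix A.1. We study the following problem.

> **Infer$(R)$.** Given a closed simply typed term $M$, the types of its constants, and a closed result type $\sigma_0$ of the matching skeleton, decide whether $\vdash M:\sigma_0$.

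## 3 Reduction to Inclusion Constraints

### 3.1 Annotations and Obligations

An *annotation* of $M$ assigns a function type to each $\mathsf{fix}$ and a result type to each $\mathsf{let}\ x$, with the declared skeletons. The type $\forall\tilde a.\,\tau\to\sigma$ on a $\mathsf{fix}$ *opens* $\tilde a$ in the function body. The type $\exists\tilde b.\,\tau$ on a $\mathsf{let}$ opens $\tilde b$ in the second term. The free variables of each assigned type must have been opened around it. Distinct blocks bind distinct variables.

An annotation determines the types of the program variables as in the typing rules. It also determines a type $\mathit{type}(v)$ for each value: we look up variables and constants, take products for pairs, and use the assigned type for a $\mathsf{fix}$. The variables in $\mathsf{let}\ (x,y)=v$ receive the components of $\mathit{type}(v)$.

Every subterm has an *expected type*. The whole term expects $\sigma_0$. A function body expects the result part of the function's type. The first term of a $\mathsf{let}\ x$ expects the type assigned to that $\mathsf{let}$. All other subterms inherit the expected type of their parent. A subterm with expected type $\sigma$ generates an *obligation* in two cases:

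$$\mathsf{ret}\ v\ \text{ generates }\ \exists\varnothing.\,\mathit{type}(v)<:\sigma,\qquad
v\,w\ \text{ generates }\ \mathit{type}(v)<:\forall\varnothing.\,\mathit{type}(w)\to\sigma.$$

**Lemma 2.** *$\vdash M:\sigma_0$ holds if and only if some annotation of $M$ satisfies all its obligations.*

This lemma also holds for $R=\mathbb N$. For the rest of this section, $R$ is $\mathbb Z$ or a field.

### 3.2 Subtyping without Instantiations

A *position* of a type is an occurrence of a size. A *site* is an occurrence of a quantifier block, empty blocks included. Two value types, or two result types, with the same skeleton have the same positions and sites. We write $u'\succeq u$ when site $u'$ is $u$ itself or lies in the body of $u$.

For a symbol $\gamma$, let $\rho^\gamma$ be the vector, indexed by positions, of the coefficients of its free occurrences in $\rho$. A variable bound at site $u$ has a coefficient vector in the same way, and that vector vanishes outside the body of $u$. Let $D_u(\rho)$ be the $R$-module generated by the vectors of the variables bound at $u$.

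An $\exists$ site is *positive* if it lies on the argument side of an even number of arrows. A $\forall$ site is positive if it lies on the argument side of an odd number. All other sites are *negative*. To compare $\rho$ with $\rho'$, put

$$(G_u,E_u)=\begin{cases}(D_u(\rho),\,D_u(\rho'))&\text{if $u$ is positive},\\ (D_u(\rho'),\,D_u(\rho))&\text{if $u$ is negative.}\end{cases}$$

Thus $G_u$ comes from the variables that a subtyping derivation treats as fresh, and $E_u$ from those that it instantiates.

**Lemma 3 (Subtyping Criterion).** *Let $\rho,\rho'$ be two value types, or two result types, with the same skeleton. Then $\rho<:\rho'$ if and only if both of the following hold.*

- *(a) $\rho^\gamma-\rho'^\gamma\in\sum_uE_u$ for every symbol $\gamma$.*
- *(b) $G_u\subseteq\sum_{u'\succeq u}E_{u'}$ for every site $u$.*

Intuitively, whatever a fresh variable contributes must be absorbed by instantiations made inside its scope.

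### 3.3 The Greatest Solution

Let $\Pi$ be the set of all positions in the types assigned by an annotation of $M$, and let $s,t$ range over the sites in those types. These sets depend only on $M$. The *scope* of $s$ contains the positions in its body. If $s$ is opened in a term, its scope also contains the positions of all types assigned inside that term.

Given an annotation, let $\mathit{col}(\gamma)\in R^\Pi$ list the coefficients of $\gamma$ at all positions. The *profile* of the annotation consists of

$$X_s=\text{the module generated by }\{\mathit{col}(a)\mid a\text{ is bound at }s\},\qquad z=(\mathit{col}(\gamma))_{\gamma\in C}.$$

We write $\langle K\rangle$ for the module generated by the columns of a matrix $K$.

**Proposition 1.** *From an instance of Infer$(R)$ one can construct, in polynomial time, finitely many constraints of the forms*

$$A X_s\subseteq\langle K\rangle+\sum_jB_jX_{t_j}\quad\text{(inclusions)},\qquad
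A z+k\in\langle K\rangle+\sum_jB_jX_{t_j}\quad\text{(tests)},$$

*with given matrices $A,K,B_j$ and vectors $k$. Their solutions are exactly the profiles of the annotations that satisfy all obligations. A site may occur more than once among the $t_j$.*

*Proof.* First require that $X_s$ vanish outside the scope of $s$. This is an inclusion with right side $0$. Every profile satisfies these inclusions. Conversely, every $((X_s)_s,z)$ that satisfies them is a profile: choose a basis of each $X_s$, and bind at $s$ one variable for each basis vector.

Now let $\rho$ be either side of an obligation. It is assembled from pieces of assigned types and from the fixed closed types $\mathit{ty}(c)$ and $\sigma_0$, using products, arrows and empty blocks. The pattern of assembly depends only on $M$. Hence the following hold, with matrices that do not depend on the annotation.

1. For every variable $a$ bound at $s$, we have $\rho^a=P_s\,\mathit{col}(a)$. At a position that is copied from an assigned type and does not lie under a copy of $s$, the matrix $P_s$ copies the corresponding coordinate. Elsewhere it gives $0$.
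2. For $\gamma\in C$, we have $\rho^\gamma=P\,\mathit{col}(\gamma)+k_\gamma$. Here $P$ copies coordinates, and $k_\gamma$ comes from the fixed types.
3. If a site $u$ of $\rho$ is a copy of $s$, then $D_u(\rho)=Q_uX_s$, where $Q_u$ copies the coordinates in the body of $s$. Otherwise $D_u(\rho)$ is a fixed module.

Apply Lemma 3 to the obligation. By item 3, every sum of modules $E_u$ has the form of the right sides above.

By item 1, condition (a) for all the variables bound at one site $s$ is a single inclusion with $X_s$ on the left. By item 2, condition (a) for $\gamma\in C$ is a test. Condition (b) is an inclusion if $G_u$ has the form $Q_uX_s$. If $G_u$ is fixed, condition (b) gives one test with $A=0$ for each generator of $G_u$.

Since skeletons are written in the input, all these matrices have polynomial size. ∎

It is convenient to combine the unknown modules into one. An *inclusion system* of dimension $n$ is a finite list of conditions on a submodule $X\subseteq R^n$ of the form

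$$U_iX\subseteq H_i(X),\qquad\text{where }H_i(X)=\langle K_i\rangle+\sum_jT_{ij}X.$$

A submodule that satisfies them is *stable*. The zero module is stable. Any sum of stable modules is stable, because $U_i$ distributes over sums and $H_i$ is monotone. Hence every submodule contains a greatest stable submodule.

**Theorem 2 (Reduction).** *Let $R$ be $\mathbb Z$ or a field. An instance of Infer$(R)$ determines an inclusion system of polynomial size. Given a basis of its greatest stable submodule, the instance reduces to one system of linear equations over $R$. A solution of these equations yields an annotation that satisfies all obligations and has at most $|\Pi|$ variables in each block.*

*Proof.* Take $X\subseteq\bigoplus_sR^\Pi$, and replace $X_s$ in the inclusions of Proposition 1 by the projection $\pi_sX$. Let $X^*$ be the greatest stable submodule of the resulting system, and put $X_s^*=\pi_sX^*$. The family $(X_s^*)_s$ satisfies the inclusions. If another family $(X_s)_s$ satisfies them, then $\bigoplus_sX_s$ is stable, so $X_s\subseteq X_s^*$ for every $s$.

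The inclusions do not mention $z$, and the tests remain true when the $X_s$ grow. So the constraints have a solution if and only if some $z$ passes the tests with $X_s=X_s^*$. Writing each membership as an unknown linear combination of generators turns the tests into linear equations. Lemma 2 and Proposition 1 complete the proof, since a submodule of $R^\Pi$ has rank at most $|\Pi|$. ∎

## 4 Computing the Greatest Stable Subgroup

For an inclusion system, define

$$F(Y)=\{y\in Y\mid U_iy\in H_i(Y)\text{ for all }i\}.$$

Then $Y$ is stable exactly when $F(Y)=Y$, and every stable submodule of $Y$ lies in $F(Y)$. Thus, if the chain $Y\supseteq F(Y)\supseteq F^2(Y)\supseteq\cdots$ becomes constant, it has reached the greatest stable submodule of $Y$. The map $F$ is computable by Gaussian elimination over $\mathbb Q$ and by Hermite normal forms over $\mathbb Z$. Over a field, the chain becomes constant within $n$ steps.

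Over $\mathbb Z$ the chain can be infinite, as for the constraint $X\subseteq2X$. In this example the iteration gains one factor of $2$ at each step. We therefore examine each prime separately.

Let $\mathbb Z_p$ be the ring of $p$-adic integers and $\mathbb Q_p$ its field of fractions. A system with integer matrices can be read over $\mathbb Q$ or $\mathbb Z_p$, taking $\langle K_i\rangle$ over that ring. If a subgroup $L\subseteq\mathbb Z^n$ is stable, so are its spans $\mathbb QL$ and $\mathbb Z_pL$. For a subgroup $\Lambda\subseteq\mathbb Z^n$, define

$$X_p(\Lambda)=\text{the greatest stable $\mathbb Z_p$-submodule of }\mathbb Z_p\Lambda,\qquad
V_p(\Lambda)=\mathbb Q_pX_p(\Lambda)\cap\mathbb Q^n.$$

The intersection with $\mathbb Q^n$ matters. Suppose $X$ must be closed under $(a,b)\mapsto(b,\ b/2-a)$. The characteristic polynomial $t^2-t/2+1$ has two irrational roots in $\mathbb Q_2$, and exactly one of them lies in $\mathbb Z_2$. Its eigenline survives $2$-adically but contains no nonzero rational vector.

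**Lemma 4.** *Given an integer inclusion system, a prime $p$, and generators of $\Lambda$, one can compute a basis of $V_p(\Lambda)$.*

The reason is that a submodule of $\mathbb Z_p^n$ can be generated by $n$ vectors. Quantification over stable submodules is therefore first-order in $\mathbb Q_p$, whose theory is decidable.

The next lemma shows that finitely many primes account for every failure of termination.

**Lemma 5.** *Suppose that $d\geq1$ satisfies $dU_i\Lambda\subseteq H_i(\Lambda)$ for all $i$, and that $\Lambda\subseteq V_p(\Lambda)$ for every prime $p$ dividing $d$. Then $\Lambda$ has a stable subgroup of finite index.*

**Theorem 3.** *The greatest stable subgroup $L^*\subseteq\mathbb Z^n$ of an integer inclusion system is computable.*

*Proof.* Start with $V=\mathbb Q^n$ and run the following algorithm.

1. Replace $V$ by its greatest stable $\mathbb Q$-subspace.
2. Put $\Lambda=V\cap\mathbb Z^n$. Find $d\geq1$ such that $dU_i\Lambda\subseteq H_i(\Lambda)$ for all $i$.
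3. Compute $V_p(\Lambda)$ for each prime $p$ dividing $d$. If one of them differs from $V$, replace $V$ by it and return to step 1.
4. Iterate $F$ over $\mathbb Z$ from $\Lambda$ until the chain becomes constant, and return the result.

We first show that $L^*\subseteq V$ throughout. Step 1 preserves this because $\mathbb QL^*$ is stable. At step 3, $\mathbb Z_pL^*$ is a stable submodule of $\mathbb Z_p\Lambda$. It therefore lies in $X_p(\Lambda)$, and $L^*\subseteq V_p(\Lambda)$.

The number $d$ in step 2 exists. Indeed, $V=\mathbb Q\Lambda$ is stable, so each of the finitely many generators of $U_i\Lambda$ lies in $\mathbb QH_i(\Lambda)$. We can find $d$ by trying $1,2,\dots$ in turn.

Step 3 is effective by Lemma 4. The rational linear equations that define $V$ hold on $\mathbb Q_p\Lambda$, so $V_p(\Lambda)\subseteq V$. Each return to step 1 thus lowers the dimension of $V$, and step 4 is reached after at most $n$ returns.

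At step 4, Lemma 5 gives a stable subgroup of finite index in $\Lambda$. It is contained in $L^*$, so $L^*$ has finite index in $\Lambda$. Every $F^j(\Lambda)$ lies between $L^*$ and $\Lambda$. The chain therefore becomes constant, and its final member is $L^*$. ∎

## 5 Complete Type Inference

### 5.1 Integer Coefficients

**Theorem 4 (Complete Inference).** *Infer$(\mathbb Z)$ is decidable. When $\vdash M:\sigma_0$ holds, a derivation can be computed, including all its quantifiers and instantiations.*

*Proof.* Theorems 2 and 3 decide the problem and produce an annotation. The proof of Lemma 3 constructs the instantiations by solving linear equations, and the proof of Lemma 2 assembles the derivation. ∎

**Admissible Shapes.** The sizes in the goal need not be known. For example, we can ask for all $d_1,d_2,d_3$ such that a model has type $\mathsf T[d_1;d_2]\to\mathsf T[d_3]$.

**Corollary 1.** *Let $R=\mathbb Z$ and $C=\{\mathbf 1\}$, and let $\sigma_0$ have free variables $d_1,\dots,d_m$. The set $\{\tilde k\in\mathbb Z^m\mid\ \vdash M:[\tilde k/\tilde d]\sigma_0\}$ is empty or a coset of a subgroup, and a finite description of it can be computed.*

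*Proof.* In Proposition 1, the numbers $\tilde k$ affect only the vectors $k_\gamma$ of item 2, and they do so affinely. The inclusions are independent of $\tilde k$. Treat $\tilde k$ as further unknowns in the final linear system, and project its solution set onto them. ∎

**Run-Time Checks.** Hybrid checking can be expressed by giving a primitive $c$ a *checked variant* $c^?$ with $\mathit{ty}(c^?)<:\mathit{ty}(c)$. For example, $\mathtt{add}^?:\forall a,b.\,\mathsf T[a]\times\mathsf T[b]\to\mathsf T[a]$ compares the two lengths at run time. Let $O$ be the set of occurrences in $M$ that have a checked variant. For $J\subseteq O$, let $M_J$ use the checked variants exactly at $J$.

**Corollary 2.** *Let $R=\mathbb Z$, and suppose $\vdash M_O:\sigma_0$. One can compute $J\subseteq O$ such that $\vdash M_J:\sigma_0$, and $\vdash M_{J'}:\sigma_0$ fails for every proper subset $J'$ of $J$.*

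*Proof.* By (T-Sub), the sets $J$ for which $\vdash M_J:\sigma_0$ are closed under taking supersets. Starting from $O$, consider each occurrence once, and remove it if Theorem 4 shows that typability is preserved. A removal that was refused is also impossible for every smaller set, so the result is minimal. ∎

In particular, no type annotation that a programmer could write in this type language removes one of the remaining checks without adding another.

**Semi-unification.** An instance of *semi-unification in Abelian groups* is a finite list of inequations $\tilde s_i\leq\tilde t_i$. Both sides are tuples, of equal length, of integer linear combinations of variables $\tilde x$ and constants $\tilde c$. A solution is a substitution $\theta$ such that, for each $i$, some substitution $\theta_i$ satisfies $\theta_i\theta\tilde s_i=\theta\tilde t_i$. This problem underlies inference for units of measure with polymorphic recursion [12, 17, 18].

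**Corollary 3.** *Semi-unification in Abelian groups is decidable for any number of inequations. Every solvable instance has a computable most general solution.*

*Proof.* Write $\tilde s_i=T_i\tilde x+T_i'\tilde c$ and $\tilde t_i=U_i\tilde x+U_i'\tilde c$. Let $\theta\tilde x=A\tilde y+Z\tilde c$ and $L=\langle A\rangle$. Comparing coefficients shows that $\theta_i$ exists if and only if $U_iL\subseteq T_iL$ and every column of $(U_i-T_i)Z+U_i'-T_i'$ lies in $T_iL$.

Use Theorem 3 to compute the greatest $L^*=\langle A^*\rangle$ that satisfies the inclusions. The remaining conditions are monotone in $L$. So the instance is solvable exactly when they have a solution $Z^*$ for $L=L^*$, which is a linear problem.

Let $(A,Z)$ be any solution. Then $\langle A\rangle\subseteq L^*$. Each column $\delta$ of $Z-Z^*$ satisfies $(U_i-T_i)\delta\in T_iL^*$ for all $i$. Hence $L^*+\mathbb Z\delta$ is stable, and $\delta\in L^*$. It follows that $(A,Z)$ is an instance of $(A^*,Z^*)$. ∎

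Theorem 4 also applies directly to units of measure. Take $C$ to be the set of base units and read sizes multiplicatively. Over given simple types, we obtain complete inference with integer exponents, polymorphic recursion and unit polymorphism of arbitrary rank.

### 5.2 Other Coefficients

The problem EquSLP asks whether a straight-line program, built from $1$ using $+$, $-$ and $\times$, evaluates to zero. It is in coRP and is polynomial-time equivalent to identity testing for arithmetic circuits [1].

**Theorem 5.** *Infer$(\mathbb Q)$ can be solved with polynomially many field operations and zero tests. It is equivalent to EquSLP under polynomial-time Turing reductions, and hence belongs to BPP.*

*Proof.* The first claim follows from Theorem 2, since the iteration of $F$ over a field takes at most $n$ steps. To simulate this computation, represent each rational number by two gates of a growing straight-line program, one for its numerator and one for its denominator. Each field operation adds a constant number of gates. Each zero test is an EquSLP query.

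Conversely, given a straight-line program, bind a function $f_g$ for each gate $g$:

$$f_1=\lambda x.\,x,\qquad f_{g\pm h}=\lambda x.\,f_g\,x\pm f_h\,x,\qquad f_{g\times h}=\lambda x.\,f_g\,(f_h\,x).$$

Here we have omitted $\mathsf{ret}$ and the $\mathsf{let}$s for intermediate results. The primitives $\pm$ have types $\forall a,b.\,\mathsf{int}[a]\times\mathsf{int}[b]\to\mathsf{int}[a\pm b]$. End the program with $\mathtt{zero}\,(f_o\,1)$, where $o$ is the output gate and $\mathtt{zero}:\mathsf{int}[0]\to\mathsf{unit}$ has an outcome only on $0$.

If gate $g$ has value $k_g$, then $f_g$ has type $\forall a.\,\mathsf{int}[a]\to\mathsf{int}[k_ga]$. Thus the program has type $\mathsf{unit}$ when $k_o=0$. When $k_o\neq0$, the program gets stuck, so it is untypable by Theorem 1. ∎

Since tensor sizes are nonnegative, it may seem more natural to allow only natural-number coefficients, both in types and in instantiations. This loses decidability.

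**Theorem 6.** *Infer$(\mathbb N)$ is undecidable.*

The proof, in Appendix A.4, uses the type of a recursive function to define squaring. It relies on the types of primitives being part of the input.

### 5.3 Discussions

**Nonlinear Sizes.** With arbitrary integer polynomials as sizes, even one application is undecidable to type. A primitive of type $\forall\tilde a.\,\mathsf{int}[P(\tilde a)]\to\mathsf{unit}$ can be applied to $0$ exactly when $P$ has an integer root [14].

Multiplication by symbolic hyperparameters $\tilde h$ is possible if divisibility is checked at run time. Theorem 2 and the finite iteration of $F$ apply to the field $\mathbb Q(\tilde h)$, which admits types such as $\forall a.\,\mathsf T[ha]\to\mathsf T[h;a]$. A derivation over this field specializes to a rational derivation wherever its finitely many denominators are nonzero.

**Broadcasting and Rounding.** These operations can be given finitely many alternative types. Broadcasting has three cases for each shared axis. Division by a constant stride $s$ has the types $\forall a.\,\mathsf T[sa+r]\to\mathsf T[a]$ for $0\leq r<s$. Trying all choices gives complete inference for the system in which each occurrence uses one alternative. It does not cover an occurrence that needs different alternatives on different calls.

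**Modularity and Cost.** The algorithm analyzes a whole program, so the type found for a higher-order function can depend on its callers. We have no complexity bound for the integer case, and we have not implemented the algorithm.

## 6 Related Work

**Tensor Shape Checking.** GraTen [8] is our starting point. Its predicates also cover lists of unknown length, products and branch conditions, and it solves for them heuristically. Suwa and Igarashi [19] check shapes by compile-time evaluation once concrete shapes are supplied, and reconstruct implicit arguments incompletely. Both systems handle operations that ours does not. Our result gives a completeness guarantee for symbolic linear sizes. Universally quantified arguments and existentially quantified results follow the design of Dependent ML [23] and of Futhark's size types [10].

**Higher-Rank Index Polymorphism.** Dunfield and Krishnaswami [6] give complete bidirectional checking for higher-rank and existential indexed types, relying on annotations for polymorphic types. Avanzini and Dal Lago [2] combine arbitrary-rank size polymorphism with polymorphic recursion. Their sizes are upper bounds, and their inference is complete relative to solving inequalities over unknown index functions. Unno, Terauchi and Kobayashi [20] add extra integer parameters to refinement types and search for their instantiations, obtaining relative completeness for a much richer logic.

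Complete inference with higher-rank polymorphism is known for flow annotations [11] and for set-like effects [4]. Those annotation domains are idempotent, whereas sizes have unbounded coefficients. We know of no earlier decision procedure for unannotated programs with arbitrary-rank linear size polymorphism, even over $\mathbb Q$.

**Dimension Types and Semi-unification.** Kennedy [12] developed ML-style inference for dimensions by unification in Abelian groups. Rittri solved semi-unification in Abelian groups for a single inequation between two terms [17]. He later solved arbitrary systems in vector spaces, and so obtained dimension inference under polymorphic recursion with rational exponents [18]. These are the closest results to ours. Corollary 3 settles arbitrary systems over the integers, and Theorem 2 extends the linear-algebraic approach to nested universal and existential quantifiers.

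The iteration of $F$ over a field is the classical computation of a greatest controlled invariant subspace [22]. Its failure to terminate over rings is familiar in control theory [5]. The facts about $\mathbb Q_p$ that we use are due to Ax and Kochen [3] and Ershov [7].

## 7 Conclusion and Future Work

We have shown that affine tensor shapes with a fixed number of axes admit complete whole-program inference in the presence of existential results, polymorphic recursion and size polymorphism of any rank. The choice of coefficients determines the difficulty. Typability is in BPP over $\mathbb Q$, decidable over $\mathbb Z$, and undecidable over $\mathbb N$.

Three questions remain.

- What is the complexity of Infer$(\mathbb Z)$?
- Does inference remain decidable when quantifiers also range over lists of axes?
- Which forms of branch conditions can be added without losing completeness?

## A Complete Proofs

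### A.1 Properties of the Type System

**Proof of Lemma 1.** Reflexivity follows by using identity instantiations. Closure under substitution follows by induction on derivations, after renaming bound variables away from the substitution.

We prove transitivity by induction on the skeleton. Base and product types are immediate.

- *Case (S-Fun).* Let $\rho_i=\forall\tilde a_i.\,\tau_i\to\sigma_i$ for $i=1,2,3$, with fresh and disjoint blocks. There are substitutions $\theta$ for $\tilde a_1$ and $\theta'$ for $\tilde a_2$ such that
$$\tau_2<:\theta\tau_1,\qquad\theta\sigma_1<:\sigma_2,\qquad\tau_3<:\theta'\tau_2,\qquad\theta'\sigma_2<:\sigma_3.$$
Apply $\theta'$ to the first two judgments. The induction hypothesis gives $\tau_3<:\theta'\theta\tau_1$ and $\theta'\theta\sigma_1<:\sigma_3$. Since $\tilde a_2$ does not occur in $\tau_1$ or $\sigma_1$, the composite acts on them as a substitution for $\tilde a_1$. Rule (S-Fun) applies.

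- *Case (S-Ex).* We have $\tau_1<:\theta\tau_2$ and $\tau_2<:\theta'\tau_3$, where $\theta$ substitutes for $\tilde b_2$ and $\theta'$ for $\tilde b_3$. Apply $\theta$ to the second judgment. The induction hypothesis gives $\tau_1<:\theta\theta'\tau_3$, and (S-Ex) applies. ∎

By Lemma 1, a variable that occurs only in the instantiating sizes of a rule can be replaced by $0$. In particular, those sizes can be taken closed when the conclusion is closed and the fresh block is empty.

**Proof of Theorem 1.** Typing is preserved by weakening, by substituting closed sizes for variables of $\Delta$, and by substituting a closed value of type $\tau$ for a variable of type $\tau$. Each fact follows by induction on derivations, using Lemma 1 for (T-Sub). By Lemma 1, we may also assume that a derivation ends with the rule for the head construct followed by one use of (T-Sub).

We first show that a step to a term other than $\mathsf{error}$ preserves the type. The final (T-Sub) can be reapplied afterwards, so we ignore it.

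- *Case $\mathsf{fix}(f,x,M)\,w$.* The function is typed by (T-Fix) at a closed type $\rho=\forall\tilde a.\,\tau\to\sigma$, with $\rho<:\tau'\to\sigma'$ and $w:\tau'$. There are closed sizes $\tilde e$ with $\tau'<:[\tilde e/\tilde a]\tau$ and $[\tilde e/\tilde a]\sigma<:\sigma'$. Substitute $\tilde e$ in the typing of the body, which leaves $\rho$ unchanged. Then substitute the two values and apply (T-Sub).
- *Case $\mathsf{let}\ x=\mathsf{ret}\ v\ \mathsf{in}\ N$.* From $\mathsf{ret}\ v:\exists\tilde b.\,\tau$, rule (S-Ex) gives $v:[\tilde e/\tilde b]\tau$ for some closed $\tilde e$. Substitute $\tilde e$ and then $v$ in the typing of $N$. Its result type does not mention $\tilde b$.
- *Case of splitting a pair.* By (S-Prod), both components have the required types, so they can be substituted.
- *Other cases.* A selected branch has the type of the conditional. Primitive steps are covered by Assumption 1. Steps inside a $\mathsf{let}$ follow by induction.

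For progress, a closed value of function type is a $\mathsf{fix}$ or a primitive. One of product type is a pair, and one of type $\mathsf{bool}$ is a truth value. A well-typed primitive application has an outcome. By induction, every closed well-typed term other than $\mathsf{ret}\ v$ can take a step. ∎

### A.2 Constraint Generation

**Proof of Lemma 2.** Suppose an annotation satisfies its obligations. By induction on the syntax, every value $v$ has type $\mathit{type}(v)$ and every subterm has its expected type. Each obligation justifies one use of (T-Sub).

Conversely, take a derivation. Annotate $M$ with the types used in its instances of (T-Fix) and (T-Let), renaming bound variables apart. These types are correctly scoped, because only those two rules extend $\Delta$.

We prove the following by induction on subderivations, for every $\Gamma'$ such that $\Gamma'(x)<:\Gamma(x)$ for all $x$. Obligations and $\mathit{type}(v)$ are computed under $\Gamma'$.

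1. If $\Delta;\Gamma\vdash v:\tau$, then the obligations inside $v$ hold and $\mathit{type}(v)<:\tau$.
2. If $\Delta;\Gamma\vdash N:\sigma$ and $\sigma<:\sigma'$, then the obligations inside $N$ hold when $N$ expects $\sigma'$.

The cases are as follows.

- *Variables, constants and pairs.* Use the hypothesis on $\Gamma'$, reflexivity and (S-Prod), respectively.
- *(T-Sub).* Use transitivity.
- *(T-Fix).* Apply statement 2 to the body, with the assigned types for $f$ and $x$ and the assigned result type.
- *$\mathsf{ret}\ v$.* By statement 1, $\exists\varnothing.\,\mathit{type}(v)<:\exists\varnothing.\,\tau<:\sigma'$.
- *$v\,w$.* By statement 1, $\mathit{type}(v)<:(\tau\to\sigma)<:(\mathit{type}(w)\to\sigma')$.
- *(T-Let).* Apply statement 2 to the first term with its assigned type, and to the second term with $\sigma'$.
- *Splitting a pair.* By statement 1 and (S-Prod), the components of $\mathit{type}(v)$ are subtypes of $\tau_1$ and $\tau_2$. Extend $\Gamma'$ with them and apply statement 2.
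- *Conditionals.* Apply statement 1 to the condition and statement 2 to both branches. ∎

**Proof of Lemma 3.** We use induction on the skeleton. Vectors on a part of a type are extended by zeros to the whole type.

- *Base types.* There are no sites, so (a) says that corresponding sizes are equal.

- *Products.* Positions and sites split between the two components. The sum $\sum_uE_u$ is the direct sum of the two corresponding sums. Both conditions therefore split as in (S-Prod).

- *Function types.* Let $\rho=\forall\tilde a.\,\tau\to\sigma$ and $\rho'=\forall\tilde a'.\,\tau'\to\sigma'$, with $\tilde a'$ fresh. Let $u$ be the outer site. It is negative, so $E_u$ is generated by the vectors $g_i$ of the variables $a_i$, and $G_u$ by those of $\tilde a'$. Put $W=\sum_{u'\neq u}E_{u'}$.

  For a symbol $\gamma$ outside $\tilde a'$, let $\delta_\gamma=\rho^\gamma-\rho'^\gamma$. For $\gamma$ in $\tilde a'$, let $\delta_\gamma$ be the negative of its vector in $\rho'$.

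  Now fix sizes $\tilde e$, and let $k_{i\gamma}$ be the coefficient of $\gamma$ in $e_i$. After substituting $\tilde e$ for $\tilde a$, the vectors of $\gamma$ in the two bodies differ by $\delta_\gamma+\sum_ik_{i\gamma}g_i$. The modules at inner sites are unchanged, because substitution avoids capture.

  In the premise for arguments, the two sides are exchanged and all polarities are reversed. So the modules $G_{u'}$ and $E_{u'}$ of that premise agree with those of the conclusion. The exchange also negates the differences of vectors, which does not affect membership in a module.

  By the induction hypothesis, the two premises of (S-Fun) thus hold exactly when (b) holds at all inner sites and
  $$\delta_\gamma+\sum_ik_{i\gamma}g_i\in W\quad\text{for every symbol }\gamma.$$
  The coefficients for different symbols can be chosen independently, and we can take them to be zero when $\delta_\gamma=0$. Hence sizes $\tilde e$ satisfying the displayed condition exist exactly when every $\delta_\gamma$ lies in $E_u+W$. For symbols outside $\tilde a'$, this is (a). For the variables $\tilde a'$, it is (b) at $u$.

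- *Result types.* Let $\rho=\exists\tilde b.\,\tau$ and $\rho'=\exists\tilde b'.\,\tau'$, with $\tilde b$ fresh. The outer site $u$ is positive, so $G_u$ comes from $\tilde b$ and $E_u$ from $\tilde b'$. Define $W$ as before.

  Instantiating $\tilde b'$ subtracts an element of $E_u$ from the difference of the vectors of each symbol. These elements can be chosen arbitrarily and independently. By the induction hypothesis, the premise of (S-Ex) holds for some instantiation exactly when (b) holds at the inner sites and each original difference lies in $E_u+W$. For symbols outside $\tilde b$, this is (a). For the variables $\tilde b$, it is (b) at $u$. ∎

### A.3 Stable Subgroups

Regard $\mathbb Q_p$ as a structure in the language of rings with a predicate for $\mathbb Z_p$. We use two standard results on $p$-adically closed fields [3, 7]; see also [16].

- **(Decidability)** There is an algorithm that, given a prime $p$ and a first-order sentence, decides whether the sentence holds in $\mathbb Q_p$. This follows from a complete axiomatization that is computable from $p$.
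- **(Algebraic witnesses)** The elements of $\mathbb Q_p$ that are algebraic over $\mathbb Q$ form an elementary substructure. In particular, a formula without parameters that is satisfiable in $\mathbb Q_p$ is satisfied there by algebraic elements.

**Proof of Lemma 4.** Let $W=\mathbb Q_pX_p(\Lambda)$, and let the columns of the integer matrix $B$ generate $\Lambda$.

Since $\mathbb Z_p$ is a principal ideal domain, every submodule of $\mathbb Z_p^n$ equals $\langle A\rangle$ for some $n\times n$ matrix $A$. This module is stable and contained in $\mathbb Z_p\Lambda$ if and only if there are matrices $Y,Y_{ij},Z_i$ over $\mathbb Z_p$ such that

$$A=BY\qquad\text{and}\qquad U_iA=K_iZ_i+\sum_jT_{ij}AY_{ij}\quad\text{for all }i.$$

All these matrices have known dimensions. A vector $x$ lies in $W$ if and only if $x=Ay$ for some such $A$ and some $y\in\mathbb Q_p^n$. We can therefore write down a formula $\varphi(x)$, without parameters, that defines $W$.

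Since $W$ is a subspace, some $n\times n$ matrix $G$ satisfies $\forall x\,(\varphi(x)\leftrightarrow Gx=0)$. By (Algebraic witnesses), $G$ can be taken to have algebraic entries. By the primitive element theorem, we then have $G=\sum_{j<m}\alpha^jG_j$, where the $G_j$ are rational matrices and $\alpha\in\mathbb Q_p$ has degree $m$ over $\mathbb Q$.

Enumerate all tuples $(\mu,G_0,\dots,G_{m-1})$ in which $\mu\in\mathbb Q[t]$ is irreducible of some degree $m\geq1$ and the $G_j$ are rational $n\times n$ matrices. For each tuple, use (Decidability) to test the sentence

$$\exists\alpha\ \Bigl(\mu(\alpha)=0\ \land\ \forall x\,\bigl(\varphi(x)\leftrightarrow\textstyle\sum_{j<m}\alpha^jG_jx=0\bigr)\Bigr).$$

By the previous paragraph, some tuple passes. For any tuple that passes, the powers $1,\alpha,\dots,\alpha^{m-1}$ of a witness are linearly independent over $\mathbb Q$. Hence a rational vector $x$ lies in $W$ exactly when $G_jx=0$ for every $j$. These rational equations define $V_p(\Lambda)$. ∎

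**Proof of Lemma 5.** Write $X_p$ for $X_p(\Lambda)$. For each prime $p$ dividing $d$, the finitely generated group $\Lambda$ lies in $\mathbb Q_pX_p$. So we can choose one exponent $e$ such that $p^e\Lambda\subseteq X_p$ for all these primes. Put

$$q=\prod_{p\mid d}p^e,\qquad L=\{x\in\Lambda\mid x\in X_p\text{ for every prime }p\mid d\}.$$

Then $q\Lambda\subseteq L$, so $L$ has finite index in $\Lambda$. We first show that $\mathbb Z_pL$ is stable for every prime $p$.

- *Case $p\nmid d$.* Both $q$ and $d$ are units of $\mathbb Z_p$. The first fact gives $\mathbb Z_pL=\mathbb Z_p\Lambda$. The second, together with $dU_i\Lambda\subseteq H_i(\Lambda)$, shows that this module is stable.

- *Case $p\mid d$.* We show that $\mathbb Z_pL=X_p$. The inclusion from left to right is clear. Let $x\in X_p$, and write $x=\lambda+p^ey$ with $\lambda\in\Lambda$ and $y\in\mathbb Z_p\Lambda$.

  The integer $q'=q/p^e$ is a unit of $\mathbb Z_p$, so $p^ey\in\mathbb Z_p(q\Lambda)\subseteq\mathbb Z_pL\subseteq X_p$. It follows that $\lambda\in X_p$. The vector $q'\lambda$ lies in $X_p$, and by the choice of $e$ it lies in $X_{p'}$ for every other prime $p'$ dividing $d$. Thus $q'\lambda\in L$. We conclude that $\lambda$, and hence $x$, lies in $\mathbb Z_pL$.

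Now let $x\in U_iL$. We have shown that $x\in\mathbb Z_pH_i(L)$ for every prime $p$. By the Smith normal form, the ambient group has a basis in which $H_i(L)=\bigoplus_jm_j\mathbb Z$, where some $m_j$ may be zero. The $j$-th coordinate of $x$ is an integer that lies in $m_j\mathbb Z_p$ for every $p$, so it lies in $m_j\mathbb Z$. Hence $x\in H_i(L)$, and $L$ is stable. ∎

### A.4 Natural-Number Coefficients

**Proof of Theorem 6.** Consider finite systems $\tilde\ell(\tilde n,\tilde m)=\tilde\ell'(\tilde n,\tilde m)$ of affine equations with natural coefficients in variables $n_1,m_1,\dots,n_r,m_r$. It is undecidable whether such a system has a solution in $\mathbb N$ with $m_i=n_i^2$ for all $i$. This follows from the undecidability of polynomial equations over $\mathbb N$ [14], because $z=xy$ can be expressed by $s=x+y$ and $s^2=x^2+y^2+2z$.

Given such a system, write $\mathsf K[\tilde e]$ for $\mathsf T[\tilde e]\to\mathsf{unit}$ and declare three primitives:

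$$\begin{aligned}
\mathtt{step}&:\forall u,z,n,m,w.\ \ \mathsf K[z;n;m;w]\times\mathsf T[z+u;\ n+z;\ m+2n+z;\ w+m]\to\mathsf{unit},\\
\mathtt{test}&:\forall\tilde n,\tilde m,\tilde w.\ \ \Bigl(\prod_{i=1}^r\mathsf K[1;n_i;m_i;w_i]\Bigr)\times(\mathsf T[\tilde\ell]\to\mathsf T[\tilde\ell'])\to\mathsf{unit},\\
\mathtt{id}&:\forall\tilde a.\ \ \mathsf T[\tilde a]\to\mathsf T[\tilde a].
\end{aligned}$$

The first two ignore their arguments, so Assumption 1 holds. Put

$$v=\mathsf{fix}(f,x,\ \mathtt{step}\,(f,x)),\qquad M=\mathtt{test}\,((v,\dots,v),\mathtt{id}),$$

with $r$ copies of $v$. We show that $M$ has type $\mathsf{unit}$ exactly when the system has a solution with $m_i=n_i^2$.

Suppose that $M$ has this type. By Lemma 2, there is an annotation that satisfies all obligations. It gives each copy of $v$ a closed type $\forall\tilde a.\,\mathsf T[\tilde e]\to\exists\tilde b.\,\mathsf{unit}$. Fix one copy, and let $S\subseteq\mathbb N^4$ be the set of values of $\tilde e$ as $\tilde a$ ranges over natural numbers. Evaluating the instantiations in the obligation for $\mathtt{step}\,(f,x)$ gives the following property.

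> $(*)$ Every element of $S$ has the form $(z+u,\ n+z,\ m+2n+z,\ w+m)$ for some $u\in\mathbb N$ and some $(z,n,m,w)\in S$.

Let $(0,n,m,w)\in S$. Applying $(*)$ repeatedly gives an infinite sequence in $S$ whose first coordinates are $0$ and whose second coordinates are $n$. The third coordinate drops by $2n$ at each step, so $n=0$. The fourth coordinate then drops by $m$ at each step, so $m=0$.

Next let $(1,n',m',w')\in S$. We prove $m'=n'^2$ by induction on $n'$. Take $(z,n,m,w)$ as in $(*)$. If $z=0$, then $n=m=0$, so $n'=m'=0$. If $z=1$, then $n'=n+1$. The induction hypothesis gives $m=n^2$, and so $m'=n^2+2n+1=n'^2$.

The obligation for $\mathtt{test}$ supplies natural numbers such that $(1,n_i,m_i,w_i)$ lies in the set $S$ of the $i$-th copy. Thus $m_i=n_i^2$. The same obligation requires $\mathit{ty}(\mathtt{id})<:\mathsf T[\tilde\ell]\to\mathsf T[\tilde\ell']$ at these numbers, which forces $\tilde\ell=\tilde\ell'$. So the system has a solution of the required kind.

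Conversely, take such a solution, and let $h=\max_in_i$. Put

$$g_j=\Bigl(1,\ j,\ j^2,\ \sum_{i<j}i^2\Bigr),\qquad\tilde e=\sum_{j=0}^ha_jg_j.$$

Annotate every copy of $v$ with $\forall a_0,\dots,a_h.\,\mathsf T[\tilde e]\to\mathsf{unit}$. The linear map $(z,n,m,w)\mapsto(z,\ n+z,\ m+2n+z,\ w+m)$ sends $g_{j-1}$ to $g_j$, and $g_0=(1,0,0,0)$. Hence the obligation for $\mathtt{step}$ holds with

$$u=a_0,\qquad(z,n,m,w)=\sum_{j=1}^ha_jg_{j-1},$$

since the last tuple is itself an instance of $\tilde e$ with natural coefficients. Each $g_{n_i}$ is also such an instance, so the obligation for $\mathtt{test}$ holds. By Lemma 2, $M$ has type $\mathsf{unit}$. ∎
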